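# A Short Proof of the Convex Hull Theorem for Knapsacks with One Semi-Continuous Variable

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Farias and Zhao gave the inequality description of the *semi-continuous knapsack polyhedron* when one variable, bounded and with a positive coefficient, is semi-continuous and all others are continuous. We prove their theorem by a single exchange argument. A point lying in the gap of the semi-continuous variable is split into two points, one at each end of the gap, with the lower one as heavy as the knapsack allows. Either both points are feasible, or the support of the upper one yields a violated inequality. The proof uses no lifting, no duality, and no classification of objective functions or facets. It also gives a linear-time separation routine, and it applies when the domain of the one special variable is any nonempty closed set of real numbers.

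**Keywords:** semi-continuous variables, mixed-integer programming, disjunctive programming, polyhedral combinatorics, residual capacity inequalities

## 1 Introduction

Partition $N=\{1,\ldots,n\}$ into sets $N^+$, $N^+_\infty$, and $N^-$. Take real coefficients $a_j$ that are positive on $N^+\cup N^+_\infty$ and negative on $N^-$, and real numbers $b$, $p_j$, $l_j$ $(j\in N)$, and $u_j$ $(j\in N^+)$. Denote by $S$ the set of solutions $x\in\Re^n$ of

$$\sum_{j\in N}a_jx_j\le b, \tag{1}$$

$$x_j\in[0,p_j]\cup[l_j,u_j]\quad\forall j\in N^+, \tag{2}$$

$$x_j\in[0,p_j]\cup[l_j,\infty)\quad\forall j\in N^+_\infty\cup N^-. \tag{3}$$

The variable $x_j$ is *semi-continuous* if $p_j<l_j$ and *continuous* otherwise. The closure $P$ of $\mathrm{conv}(S)$ is the *semi-continuous knapsack polyhedron* of de Farias and Zhao [7]. Their Theorem 1 treats the case of exactly one semi-continuous variable $x_i$, with $i\in N^+$. It states that $P$ is then given by (1), the bounds, and one explicit family of inequalities. Our purpose is to give a simpler proof of this theorem.

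The proof in [7] obtains the inequalities by lifting. It then shows that, for every nonzero objective function, all optimal solutions satisfy a common inequality of the list at equality. This takes eight successive reductions, followed by an exchange computation that compares two optimal solutions.

The closest earlier result is due to Magnanti et al. [10], who proved that the *residual capacity inequalities* complete the description when the special variable is integer; see Atamtürk and Günlük [2] for a survey. Atamtürk and Rajan [3] separated those inequalities in linear time. Dash et al. [6] approach knapsacks with integer and bounded continuous variables through the facets, by bounding the number of distinct nonzero coefficients of the continuous variables. One can also start from a general theorem, such as the reduction of split cuts to basic relaxations (Andersen et al. [1]) or, when $N=N^+$, the description of a sum of polymatroids (Edmonds [8]). The quoted theorem then carries the main part of the argument.

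Our tool is an extremal choice of a segment through a given point. Testing membership by writing a point as a combination of points on the two sides of a disjunction goes back to Balas [4], and Bonami [5] casts the test as a linear program in the original space. Reading a violated inequality from a maximal solution that cannot be improved is the pattern of the max-flow min-cut proof of Ford and Fulkerson [9]. What we add is the choice of the segment, which reduces the theorem to a change in one coordinate at a time. We have not seen this argument in the literature. It relies on none of the results cited above, and its only existence step is that a linear function attains its maximum on a nonempty compact set.

We write $ax=\sum_{j\in N}a_jx_j$ and call this number the *weight* of $x$. Empty sums are $0$, and $u_j=\infty$ for $j\notin N^+$.

Section 2 states the assumptions and the inequalities, and proves their validity. Section 3 proves that they describe $P$. These two sections contain the whole proof. Section 4 draws two further consequences from it, and Section 5 closes with a question.

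## 2 The Polyhedron and Its Inequalities

In this section we fix the setting and write each nontrivial inequality in two forms, one for each side of the gap. We make two assumptions.

**Assumption 1** $p_j\ge0$ and $l_j>0$ $\forall j\in N$, and $\max\{p_j,l_j\}\le u_j$ $\forall j\in N^+$.

**Assumption 2** There is an index $i\in N^+$ with $p_i<l_i$, and every other variable is continuous.

Assumption 1 is Assumption 2 of [7], together with the condition $p_j\le u_j$, which is implicit there in the use of $u_j$ as an upper bound. Our Assumption 2 is the hypothesis of their theorem. The five other standing assumptions of [7] are not needed. In particular, $N^-$ and $N^+_\infty$ may have any size.

Let $B$ be the box defined by

$$x_j\ge0\ \ \forall j\in N\qquad\text{and}\qquad x_j\le u_j\ \ \forall j\in N^+. \tag{4}$$

Then $S=\{x\in B: ax\le b \text{ and } x_i\notin(p_i,l_i)\}$.

**Definition 1** *A set $U\subseteq N^+-\{i\}$ is admissible if*

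$$a_ip_i+\sum_{j\in U}a_ju_j\;<\;b\;<\;a_il_i+\sum_{j\in U}a_ju_j. \tag{5}$$

□

For an admissible set $U$, the inequality of de Farias and Zhao [7, (31)] is

$$\Delta_Ux_i+\sum_{j\in U}a_jx_j+\sum_{j\in N^-}a_jx_j\le p_i\Delta_U+\sum_{j\in U}a_ju_j, \tag{6}$$

where

$$\Delta_U=\frac{a_il_i+\sum_{j\in U}a_ju_j-b}{l_i-p_i}.$$

Condition (5) says exactly that $0<\Delta_U<a_i$. Let $f_U(x)$ be the left side of (6) minus its right side, so that

$$f_U(x)=\Delta_U(x_i-p_i)+\sum_{j\in U}a_j(x_j-u_j)+\sum_{j\in N^-}a_jx_j. \tag{7}$$

Substituting $\sum_{j\in U}a_ju_j=\Delta_U(l_i-p_i)-a_il_i+b$ gives the second form

$$f_U(x)=(\Delta_U-a_i)(x_i-l_i)+\sum_{j\in U\cup N^-\cup\{i\}}a_jx_j-b. \tag{8}$$

**Proposition 1** *Under Assumptions 1 and 2, every point of $S$ satisfies (6) for every admissible $U$.*

**Proof** Let $x\in S$. If $x_i\le p_i$, every term of (7) is nonpositive. If $x_i\ge l_i$, the first term of (8) is nonpositive, and the sum in (8) is at most $ax\le b$. □

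**Example 1** Following [7, Example 3], take the knapsack $2x_1+3x_2-x_3\le9$ with $x_1\in[0,1]\cup[2,3]$, $x_2\in[0,2]$, and $x_3\ge0$. The only admissible set is $U=\{2\}$. It has $\Delta_U=1$, and (6) reads

$$x_1+3x_2-x_3\le7.$$

(The 2011 version of [7] misprints the constant as 8.) □

## 3 Splitting

In this section we prove the theorem of de Farias and Zhao. We show in addition that the closure in the definition of $P$ can be omitted.

**Theorem 1** *Under Assumptions 1 and 2,*

$$P=\mathrm{conv}(S)=\{x\in\Re^n: x\text{ satisfies (1), (4), and (6) for every admissible }U\}.$$

**Proof** Call the last set $Q$. It is closed and convex, and it contains $S$ by Proposition 1. Hence $\mathrm{conv}(S)\subseteq P\subseteq Q$, and it remains to show that every $x\in Q-S$ lies in $\mathrm{conv}(S)$.

Such a point has $x_i=(1-\lambda)p_i+\lambda l_i$ with $0<\lambda<1$. Consider the pairs $y,z\in B$ with

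$$x=(1-\lambda)y+\lambda z,\qquad y_i=p_i,\qquad z_i=l_i,\qquad ay\le b. \tag{9}$$

One pair is obtained by setting $y_j=z_j=x_j$ $\forall j\ne i$, since then $ay<ax\le b$. The pairs form a compact set, because $0\le y_j\le x_j/(1-\lambda)$ and $0\le z_j\le x_j/\lambda$ $\forall j\ne i$. *Choose a pair for which $ay$ is maximum.* We have $y\in S$. If $az\le b$, then also $z\in S$, and we are done.

Suppose that $az>b$. As $ax\le b$, this forces $ay<b$. For $j\ne i$, replacing $(y_j,z_j)$ by $(y_j+\lambda\epsilon,\ z_j-(1-\lambda)\epsilon)$ preserves the equations in (9). If $\epsilon$ is small and has the sign of $a_j$, it also increases $ay$ while keeping $ay\le b$. By maximality, a bound must block this change. So for every $j\ne i$,

$$y_j=u_j\ \text{ or }\ z_j=0\quad\text{if }a_j>0,\qquad\qquad y_j=0\quad\text{if }a_j<0, \tag{10}$$

where the second case uses that $z_j$ has no upper bound when $a_j<0$.

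Let $U=\{j\ne i: a_j>0\text{ and }z_j>0\}$. By (10), $y_j=u_j$ $\forall j\in U$, so that $U\subseteq N^+$, and $y_j=0$ $\forall j\in N^-$. Therefore

$$a_ip_i+\sum_{j\in U}a_ju_j\;\le\;ay\;<\;b\;<\;az\;\le\;a_il_i+\sum_{j\in U}a_ju_j,$$

and $U$ is admissible. Now (7) gives $f_U(y)=0$. Since $z$ vanishes outside $U\cup N^-\cup\{i\}$, (8) gives $f_U(z)=az-b>0$. As $f_U$ is affine, $f_U(x)=\lambda f_U(z)>0$, which contradicts $x\in Q$. □

**Example 1 (Continued)** For $x=(\frac32,2,\frac12)$ we have $\lambda=\frac12$, and the chosen pair is $y=(1,2,0)$, $z=(2,2,1)$. The weights are 8 and 9, so $x\in P$. For $x=(\frac32,2,0)$ the only pair is $y=(1,2,0)$, $z=(2,2,0)$. Here $az=10>9$, and the support of $z$ gives $U=\{2\}$, whose inequality cuts off $x$. □

## 4 Separation and General Domains

In this section we first make the splitting explicit, and then allow $x_i$ to have any number of gaps. Neither result is needed for Theorem 1.

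The set $U$ in the next proposition is the one that Atamtürk and Rajan [3] use in the integer case. Our argument also supplies a decomposition of the point when no inequality is violated.

**Proposition 2** *Let Assumptions 1 and 2 hold. Let $x\in B$ satisfy (1) and $x_i=(1-\lambda)p_i+\lambda l_i$ with $0<\lambda<1$. In $O(n)$ arithmetic operations and comparisons, one can either write $x$ as a convex combination of two points of $S$, or find that*

$$U=\{j\in N^+-\{i\}: x_j>(1-\lambda)u_j\}$$

*is admissible and that $x$ violates its inequality (6).*

**Proof** Define $\bar y$ by

$$\bar y_j=\begin{cases}p_i&\text{if }j=i\\ \min\{u_j,\ x_j/(1-\lambda)\}&\text{if }j\ne i\text{ and }a_j>0\\ 0&\text{if }j\in N^-,\end{cases}$$

and let $\bar z=(x-(1-\lambda)\bar y)/\lambda$. Both points lie in $B$, and they satisfy (10) and the equations in (9). Moreover, $U=\{j\ne i:a_j>0\text{ and }\bar z_j>0\}$.

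If both weights are at most $b$, then $\bar y,\bar z\in S$. If $a\bar z>b$, then $a\bar y<b$, and the last paragraph of the proof of Theorem 1 shows that $U$ is admissible and $f_U(x)>0$.

Finally, let $a\bar y>b$. The pair with $y_j=z_j=x_j$ $\forall j\ne i$ has $ay<b$. Linear interpolation between it and $(\bar y,\bar z)$ gives a pair satisfying (9) with $ay=b$. For this pair $ax\le b$ implies $az\le b$, so $y,z\in S$. Each of these steps takes $O(n)$ operations. □

Now let $D\subseteq\Re$ be nonempty and closed. A *gap* of $D$ is a nonempty open interval $(p,l)$ that is disjoint from $D$ and has $p,l\in D$.

**Proposition 3** *Let $a_i>0$, and let the variables $x_j$, $j\ne i$, be continuous and satisfy Assumption 1. Let $S_D$ be obtained from $S$ by replacing the domain of $x_i$ with $D$. Then $\mathrm{conv}(S_D)$ is closed and is described by*

1. *inequality (1), the condition $x_i\in\mathrm{conv}(D)$, and the bounds (4) for $j\ne i$;*
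2. *inequality (6), with $(p_i,l_i)$ ranging over the gaps of $D$ and $U$ over the sets admissible for that gap.*

**Proof** The proof of Proposition 1 uses only that $x_i\le p_i$ or $x_i\ge l_i$, and no other restriction on $x_i$. It therefore applies to each gap. Conversely, let $x\notin S_D$ satisfy the listed constraints. Then $x_i\in\mathrm{conv}(D)-D$, and since $D$ is closed, $x_i$ lies in a gap $(p_i,l_i)$. The proof of Theorem 1 applies to this gap, with $x_i\in\mathrm{conv}(D)$ in place of the bounds on $x_i$ in the definition of $B$. It writes $x$ as a convex combination of two points of $S_D$. Finally, each listed constraint defines a closed set. □

If $a_i<0$, substitute $-x_i$ for $x_i$ and $-D$ for $D$. Proposition 3 thus also covers a single semi-continuous variable indexed by $N^+_\infty$ or $N^-$.

**Example 2** Consider the set $\{(x,t)\in[0,1]^K\times Z:\sum_{j\in K}a_jx_j\le b+t\}$, where $a_j>0$ $\forall j\in K$. Apply Proposition 3 with $x_i=-t$, $a_i=1$, and $D=Z$. For $U\subseteq K$, put $d=\sum_{j\in U}a_j-b$. If $d$ is an integer, $U$ is admissible for no gap. Otherwise it is admissible for exactly one, namely the gap with $p_i=-\lceil d\rceil$, and (6) becomes

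$$\sum_{j\in U}a_j(1-x_j)\ge(d-\lfloor d\rfloor)(\lceil d\rceil-t).$$

These are the residual capacity inequalities, so we recover the theorem of Magnanti et al. [10] in the form stated in [2]. □

## 5 Further Research

With two semi-continuous variables, the domain has four convex pieces, and a decomposition has several weights to control at once. Our argument does not cover this case. For two integer variables, Dash et al. [6] showed that the bounded continuous variables still have only one distinct nonzero coefficient in each facet. It would be interesting to know whether an exchange argument explains that result, and whether it extends to two semi-continuous variables.

## References

[1] K. Andersen, G. Cornuéjols, and Y. Li, "Split Closure and Intersection Cuts," *Mathematical Programming* 102, 457-493 (2005).

[2] A. Atamtürk and O. Günlük, "Multi-Commodity Multi-Facility Network Design," arXiv:1707.03810 (2017).

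[3] A. Atamtürk and D. Rajan, "On Splittable and Unsplittable Flow Capacitated Network Design Arc-Set Polyhedra," *Mathematical Programming* 92, 315-333 (2002).

[4] E. Balas, "Disjunctive Programming: Properties of the Convex Hull of Feasible Points," *Discrete Applied Mathematics* 89, 3-44 (1998).

[5] P. Bonami, "On Optimizing over Lift-and-Project Closures," arXiv:1010.5412 (2010).

[6] S. Dash, O. Günlük, and L.A. Wolsey, "The Continuous Knapsack Set," *Mathematical Programming* 155, 471-496 (2016).

[7] I.R. de Farias Jr. and M. Zhao, "A Polyhedral Study of the Semi-Continuous Knapsack Problem," *Mathematical Programming* 142, 169-203 (2013). Numbered references are to the technical report of June 1, 2011.

[8] J. Edmonds, "Submodular Functions, Matroids, and Certain Polyhedra," in *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970, pp. 69-87.

[9] L.R. Ford and D.R. Fulkerson, *Flows in Networks*, Princeton University Press, 1962.

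[10] T.L. Magnanti, P. Mirchandani, and R. Vachani, "The Convex Hull of Two Core Capacitated Network Design Problems," *Mathematical Programming* 60, 233-250 (1993).
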